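\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}_+}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Generic Modulus of R-Continuity in DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g,h$ be convex functions on $\R^n$, where $g$ is proper and lower semicontinuous and $\nabla h$ has modulus of continuity $\omega$. We prove that, after almost any convex quadratic is added to $g$, the mapping $(\partial g-\nabla h)^{-1}$ is $R$-continuous at zero on bounded sets, with a modulus of order $\inf_{t>0}\{\omega(t)+s^2/t\}$. Near local minimizers a linear perturbation suffices. This modulus is optimal for every $\omega$. For an $\alpha$-H\"older gradient it follows that the generic {\L}ojasiewicz exponent at local minimizers is exactly $(1+\alpha)/(4\alpha)$, so the {\L}ojasiewicz inequality is generic there if and only if $\alpha>1/3$. The forward-backward algorithm nevertheless converges generically at an almost linear rate for every $\alpha>0$. If $\nabla h$ is only known to be uniformly continuous, there is no generic bound on the number of iterations needed to approach the solution set.
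\end{abstract}

\section{Introduction}

We study the stability of the inclusion
\begin{equation}\label{main}
0\in\partial g(x)-\nabla h(x),
\end{equation}
where $g:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $h:\R^n\to\R$ is convex with a uniformly continuous gradient. The solutions are the critical points of the DC (difference of convex) function $f=g-h$. They are usually computed by DCA \cite{Pham} or by its forward-backward form. These methods are slow in the worst case (see, e.g., \cite{GT}), and rates for their iterates are normally derived from a {\L}ojasiewicz inequality \cite{AB,LHP}.

Le \cite{Le} proposed another hypothesis, the $R$-continuity of $(\partial g-\nabla h)^{-1}$ at zero: a point which solves (\ref{main}) up to a residual $s$ should lie within $\rho(s)$ of the solution set. He showed that the forward-backward iterates then approach the solution set, and that for monotone inclusions the modulus $\rho$ controls the error of Tikhonov regularization (see also \cite{LT}). On bounded sets some modulus always exists by compactness \cite{Le,LMT}. The real question is therefore how large $\rho$ is.

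No modulus works for all problems, because even a smooth convex function can be arbitrarily flat at its minimizer. We ask instead what holds for almost all problems. We add a Tikhonov term with a general matrix and center, and put
\[
f_{Q,v}(x):=f(x)+\tfrac12\langle Qx,x\rangle-\langle v,x\rangle,\qquad
A_{Q,v}(x):=\partial g(x)-\nabla h(x)+Qx-v,
\]
where $Q$ is symmetric positive semidefinite and $v\in\R^n$. The answer is known in two cases, and in both the modulus is linear for almost every $v$. The first is that of semialgebraic data \cite{DIL}. The second is that of a Lipschitz gradient $\nabla h$, where the graph of $A_{Q,v}$ is a Lipschitz manifold and Rademacher's theorem applies; the argument goes back to Mignot \cite{Mignot} (see also \cite{DL}). To our knowledge, no generic modulus was known for arbitrary convex $g$ and a H\"older gradient $\nabla h$.

We determine the generic modulus for every modulus of continuity $\omega$ of $\nabla h$. It is
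\begin{equation}\label{rho}
\rho_\omega(s):=\inf_{t>0}\Big\{\omega(t)+\frac{s^2}{t}\Big\},
\end{equation}
which has order $s^{2\alpha/(1+\alpha)}$ in the $\alpha$-H\"older case. Theorem~\ref{upper} gives the upper bound in every dimension, with no smoothness or definability assumption on $g$. Theorem~\ref{lower} shows that it cannot be improved for any $\omega$, already in the plane. In particular, $R$-Lipschitz continuity is generic in the class defined by $\omega$ only if $\omega$ is a Lipschitz modulus. We deduce the exact generic {\L}ojasiewicz exponent at local minimizers, an almost linear generic rate for the forward-backward iterates in the H\"older case, and the absence of any generic iteration bound under uniform continuity alone.

The upper bound uses a family of local norms modelled on the cap covering method of Ewald, Larman and Rogers \cite{ELR}. Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} and Fu, Pokorn\'y and Rataj \cite{FPR} used that method to bound the size of the subdifferential graph of a DC function. A bound on the size does not say where the approximate solutions are. The new step, Proposition~\ref{key}, extends an estimate from a compact piece of the graph to all approximate solutions near that piece.

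Section 2 collects definitions and constructs the local norms. The modulus and its optimality are established in Section 3. Section 4 treats the {\L}ojasiewicz exponent and the algorithm, and Section 5 says what remains open.

\section{Notations and preliminaries}

We write $\ball$ for the closed Euclidean unit ball, $d(x,S)$ for the distance to a set, $\vol$ for Lebesgue measure and $\mathcal H^n$ for Hausdorff measure. The cone of symmetric positive semidefinite matrices is $\Sp$, and $S_{Q,v}:=A_{Q,v}^{-1}(0)$. Local minimizers of $f_{Q,v}$ are understood to lie in $\dom g$; they belong to $S_{Q,v}$.

\begin{definition}[\cite{Le,LMT}]
A mapping $\mathcal A:\R^n\rightrightarrows\R^n$ is \emph{compactly $R$-continuous at zero with a modulus of order $\rho$} if for every $R>0$ there are $C,r>0$ such that
\[
\mathcal A(w)\cap R\ball\subset\mathcal A(0)+C\rho(\|w\|)\ball\qquad\text{for all }w\in r\ball .
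\]
It is \emph{$R$-continuous} if this holds without the intersection with $R\ball$.
\end{definition}

Throughout, $\omega:[0,\infty)\to[0,\infty)$ is continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)\ge t$. Our standing assumption is the following.

\medskip
\noindent\textbf{(H)} $g$ is proper, convex and lower semicontinuous, $h$ is convex and differentiable, and for some $L>0$ we have $\|\nabla h(x)-\nabla h(x')\|\le L\,\omega(\|x-x'\|)$ for all $x,x'$.
\medskip

Every uniformly continuous gradient admits such an $\omega$. The \emph{$\alpha$-H\"older case} is $\omega(t)=t^\alpha+t$ with $0<\alpha\le1$. The function $\rho_\omega$ is nondecreasing, and (\ref{rho}) gives
\begin{equation}\label{prop}
\rho_\omega(s)\ge2s,\qquad \rho_\omega(\lambda s)\le\lambda\rho_\omega(s)\quad(\lambda\ge1),\qquad
\rho_\omega\big(\sqrt{t\omega(t)}\big)\le2\omega(t).
\end{equation}
In particular $\rho_\omega(s)\to0$ as $s\to0$. Also $\rho_\omega\le\rho_{\lambda\omega}\le\lambda\rho_\omega$ for $\lambda\ge1$.

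A subset of $\R^n\times\R^n$ is \emph{rectifiable} if it is covered by an $\mathcal H^n$-null set and countably many Lipschitz images of $\R^n$. It is \emph{purely unrectifiable} if it meets each rectifiable set in an $\mathcal H^n$-null set. We use two known results. The first is in \cite[Chapter 15]{Mattila}. The second is Hovila's version \cite{Hovila} of the Besicovitch--Federer projection theorem.

\begin{proposition}\label{gmt}
Let $U\subset\R^n\times\R^n$ be a Borel set with $\mathcal H^n(U)<\infty$.

i) $U$ is the union of a rectifiable and a purely unrectifiable Borel set.

ii) If $U$ is purely unrectifiable, then its orthogonal projection onto almost every Lagrangian subspace, with respect to the unitarily invariant measure, is $\mathcal H^n$-null.
\end{proposition}

\begin{remark}\label{chart}
The map $Q\mapsto\{(Qz,z):z\in\R^n\}$, defined on symmetric matrices, is a chart of the manifold of Lagrangian subspaces. The orthogonal projection onto this subspace has the same kernel as $(x,w)\mapsto w+Qx$. Hence, in case ii), the set $\{w+Qx:(x,w)\in U\}$ is null for almost every symmetric $Q$.
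\end{remark}

\begin{lemma}\label{graphs}
Let $\Gamma$ be rectifiable. There are compact sets $\Gamma_i$ and constants $L_i$, $i\in\mathbb N$, such that $\|x-x'\|\le L_i\|v-v'\|$ for all $(x,v),(x',v')\in\Gamma_i$, and such that for almost every $v$ all points $(x,v)\in\Gamma$ belong to $\bigcup_i\Gamma_i$.
\end{lemma}

\begin{proof}
An $\mathcal H^n$-null set has a null projection, so it is enough to treat the image of a Lipschitz map $(a,b):\R^n\to\R^n\times\R^n$. By Rademacher's theorem and the area formula, $b$ maps the set where it has no invertible derivative to a null set. Every other point belongs, for some $m\in\mathbb N$, to the closed set
\[
\{z:\ \|b(z')-b(z)\|\ge\|z'-z\|/m\ \text{ whenever }\|z'-z\|\le1/m\}.
\]
Cut these sets into compact pieces of diameter at most $1/m$ and take their images under $(a,b)$.
\end{proof}

We call $(g,h)$ \emph{normalized} if both functions are $1$-strongly convex and (H) holds with $L=1$. Given $Q\in\Sp$ and $\gamma>0$, the pair
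\begin{equation}\label{norm}
\tilde g=\gamma g+\tfrac\gamma2\langle Q\,\cdot,\cdot\rangle+\tfrac12\|\cdot\|^2,\qquad \tilde h=\gamma h+\tfrac12\|\cdot\|^2
\end{equation}
is normalized for the modulus $(\gamma L+1)\omega$, and $\tilde g-\tilde h-\langle\gamma v,\cdot\rangle=\gamma f_{Q,v}$. This substitution affects only the constants in our estimates. From here through Proposition~\ref{reg} the pair $(g,h)$ is normalized, and we abbreviate $\rho=\rho_\omega$, $A=\partial g-\nabla h$, $f_v=f_{0,v}$ and $S_v=S_{0,v}$.

Let $\phi=g+h$. For $p\in\R^n$, let $X(p)$ be the minimizer of $\phi-\langle p,\cdot\rangle$, and put
\[
Y(p):=\nabla h(X(p)),\qquad V(p):=p-2Y(p).
\]
The map $p\mapsto(X(p),V(p))$ is a homeomorphism from $\R^n$ onto the closed set $\gph A$, with inverse $(x,w)\mapsto w+2\nabla h(x)$. Define
\[
D_p(x):=\phi(x)-\phi(X(p))-\langle p,x-X(p)\rangle,\qquad
H_p(x):=h(x)-h(X(p))-\langle Y(p),x-X(p)\rangle .
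\]
Since $p-Y(p)\in\partial g(X(p))$ and $\phi$ is $2$-strongly convex,
\begin{equation}\label{DH}
0\le H_p\le D_p,\qquad D_p(x)\ge\|x-X(p)\|^2 .
\end{equation}
For $s>0$ we introduce the norm
\[
|z|_{p,s}:=\max\Big\{\frac{\|z\|}{\rho(s)},\ \sup_{x\in\dom g}\frac{|\langle z,x-X(p)\rangle|}{s^2+D_p(x)}\Big\}.
\]
It is nonincreasing in $s$. By (\ref{prop}) and (\ref{DH}),
\begin{equation}\label{eucl}
\|z\|/\rho(s)\le|z|_{p,s}\le\|z\|/(2s).
\end{equation}
We use three of its balls:
\begin{gather*}
P(p,s):=\{q:\ |q-p|_{p,s}\le\tfrac12\},\\
\Sigma(p,s):=\{v:\ |v-V(p)|_{p,s}\le2\},\qquad
\Sigma^*(p,s):=\{v:\ |v-V(p)|_{p,s}\le257\}.
\end{gather*}
They grow with $s$, and $\vol\Sigma^*(p,s)=514^n\vol P(p,s)$. We call $P(p,s)$ a \emph{cell}. The relation $v\in\Sigma(p,s)$ expresses that $X(p)$ solves $v\in A(x)$ with accuracy $s$.

\begin{lemma}\label{minor}
Let $c\ge1$, and let $H$ be $h$ minus an affine function with gradient $y$. If $0\le H\le c(s^2+D_p)$ on $\R^n$, then $|y-Y(p)|_{p,s}\le c$.
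\end{lemma}

\begin{proof}
For every $x$,
\[
\langle y-Y(p),x-X(p)\rangle=H_p(x)-H(x)+H(X(p)).
\]
The right side lies between $-c(s^2+D_p(x))$ and $H_p(x)+cs^2\le c(s^2+D_p(x))$. This bounds the supremum in the norm. Taking $x=X(p)+te$ with $\|e\|=1$ and using $H_p(x)\le t\omega(t)$, we also get $\|y-Y(p)\|\le\omega(t)+cs^2/t$ for all $t>0$. Hence $\|y-Y(p)\|\le c\rho(s)$.
\end{proof}

\begin{lemma}\label{cell}
If $q\in P(p,s)$, then

i) $D_p(X(q))\le s^2$, and hence $\|X(q)-X(p)\|\le s$;

ii) $\frac12(s^2+D_p)\le s^2+D_q\le2(s^2+D_p)$;

iii) $\frac16|\cdot|_{p,s}\le|\cdot|_{q,s}\le6|\cdot|_{p,s}$;

iv) $|V(q)-V(p)|_{p,s}\le5$.
\end{lemma}

\begin{proof}
Put $a=D_p(X(q))$ and $b=D_q(X(p))$. For $x\in\dom g$ we have
\[
D_q(x)=D_p(x)-\langle q-p,x-X(p)\rangle+b,\qquad |\langle q-p,x-X(p)\rangle|\le\tfrac12(s^2+D_p(x)).
\]
At $x=X(q)$ this gives $a+2b\le s^2$. Both i) and ii) follow. Next,
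\[
|\langle z,x-X(q)\rangle|\le|z|_{p,s}\big(2s^2+D_p(x)+a\big)\le3|z|_{p,s}(s^2+D_p(x))\le6|z|_{p,s}(s^2+D_q(x)).
\]
The same computation holds with $p,q$ exchanged and $b$ in place of $a$, which proves iii). Finally $0\le H_q\le D_q\le2(s^2+D_p)$. Lemma~\ref{minor} gives $|Y(q)-Y(p)|_{p,s}\le2$, and iv) follows.
\end{proof}

The last assertion of the next lemma is known for finite DC functions \cite{PZ,FPR}.

\begin{lemma}\label{cover}
i) If $s\le s'$ and $P(p,s)$ meets $P(p',s')$, then $\Sigma(p,s)\subset\Sigma^*(p',s')$.

ii) For $R>0$ and $0<s\le1$ there is a finite set $\mathcal N(R,s)$ such that every cell $P(p,s)$ with $\|p\|\le R$ meets $P(p',s)$ for some $p'\in\mathcal N(R,s)$, and
\[
\sum_{p'\in\mathcal N(R,s)}\vol\Sigma^*(p',s)\le C_R,
\]
where $C_R$ does not depend on $s$.

iii) Bounded subsets of $\gph A$ have finite $\mathcal H^n$ measure.
\end{lemma}

\begin{proof}
i) A common point $q$ also lies in $P(p,s')$. By Lemma~\ref{cell},
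\[
|\cdot|_{p',s'}\le6|\cdot|_{q,s'}\le36|\cdot|_{p,s'}\le36|\cdot|_{p,s}.
\]
For $v\in\Sigma(p,s)$ we have $|v-V(q)|_{p,s}\le7$, so $|v-V(p')|_{p',s'}\le36\cdot7+5=257$.

ii) Take the centers of a maximal family of disjoint cells $P(p',s)$ with $\|p'\|\le R$. By (\ref{eucl}), each of these cells contains a ball of radius $s$ and lies in $(R+\rho(1))\ball$. So the family is finite and its total volume is bounded independently of $s$.

iii) By i), ii) and Lemma~\ref{cell} i), the image of $R\ball$ under $(X,V)$ is covered by the sets $(X(p')+2s\ball)\times\Sigma^*(p',s)$, $p'\in\mathcal N(R,s)$. The symmetric convex body $\Sigma^*(p',s)$ contains a concentric ball of radius $s$, so it can be covered by $O(s^{-n}\vol\Sigma^*(p',s))$ balls of radius $s$. The image is therefore covered by $O(s^{-n})$ sets of diameter $O(s)$, for every $s\le1$.
\end{proof}

\section{Main result}

The next proposition says that, for almost every $v$, an approximate solution near a compact set $E$ is within one cell of $E$. It holds because the cells near $E$ which miss $E$ fill very little volume. A number is called dyadic if it is an integer power of $2$.

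\begin{proposition}\label{key}
Let $E\subset\R^n$ be compact. For almost every $v$ there is $r>0$ such that $P(p,s)$ meets $E$ whenever $s\le r$ is dyadic, $d(p,E)\le r$ and $v\in\Sigma(p,s)$.
\end{proposition}

\begin{proof}
Let $\mathcal F_r$ be the set of pairs $(p,s)$ with $s\le r$ dyadic, $d(p,E)\le r$ and $P(p,s)\cap E=\emptyset$. An exceptional $v$ belongs to $W_r:=\bigcup_{(p,s)\in\mathcal F_r}\Sigma(p,s)$ for every $r>0$.

Go through the dyadic $s\le r$ in decreasing order. At each level select a maximal family of pairs $(p,s)\in\mathcal F_r$ whose cells are disjoint from one another and from all cells selected earlier. Each of these families is finite. The cell of any $(p,s)\in\mathcal F_r$ meets a selected cell $P(p',s')$ with $s'\ge s$. By Lemma~\ref{cover} i), the selected sets $\Sigma^*(p',s')$ cover $W_r$. The selected cells are disjoint, miss $E$, and lie within $r+\rho(r)$ of $E$. Hence the outer measure of $W_r$ is at most
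\[
514^n\vol\big((E+(r+\rho(r))\ball)\setminus E\big).
\]
Since $E$ is compact, this tends to zero with $r$.
\end{proof}

We call $\bar x\in S_v$ \emph{regular} if there are $C,r>0$ such that
\begin{equation}\label{regular}
0<s\le r,\quad v\in\Sigma(p,s),\quad\|X(p)-\bar x\|\le r\quad\Longrightarrow\quad\|X(p)-\bar x\|\le C\rho(s).
\end{equation}

\begin{proposition}\label{reg}
Let $\Gamma\subset\gph A$ be rectifiable. For almost every $v$, each $\bar x$ with $(\bar x,v)\in\Gamma$ is regular. Moreover, $C$ and $r$ can be chosen so that under the hypotheses of (\ref{regular}) there is $q\in P(p,2s)$ with
\begin{equation}\label{witness}
(X(q),V(q))\in\overline\Gamma,\qquad\|X(q)-\bar x\|+\|V(q)-v\|\le C\rho(s).
\end{equation}
\end{proposition}

\begin{proof}
Take $\Gamma_i$ and $L_i$ from Lemma~\ref{graphs}. The sets $E_i=\{p:(X(p),V(p))\in\Gamma_i\cap\overline\Gamma\}$ are compact. Let $v$ lie outside the null set of Lemma~\ref{graphs} and outside the null sets of Proposition~\ref{key} for all $E_i$. If $(\bar x,v)\in\Gamma$, then $\bar p=v+2\nabla h(\bar x)$ belongs to some $E_i$. Under the hypotheses of (\ref{regular}),
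\[
\|p-\bar p\|\le\|V(p)-v\|+2\|\nabla h(X(p))-\nabla h(\bar x)\|\le2\rho(r)+2\omega(r).
\]
Let $s'\in[s,2s)$ be dyadic, so that $v\in\Sigma(p,s')$. If $r$ is small, Proposition~\ref{key} provides $q\in E_i\cap P(p,s')$. By Lemma~\ref{cell}, (\ref{eucl}) and (\ref{prop}),
\[
\|X(q)-X(p)\|\le2s\le\rho(s),\qquad\|V(q)-v\|\le7\rho(s')\le14\rho(s).
\]
Since $q,\bar p\in E_i$, we also have $\|X(q)-\bar x\|\le L_i\|V(q)-v\|$. Both assertions follow.
\end{proof}

We now return to an arbitrary pair satisfying (H).

\begin{theorem}\label{upper}
Assume {\rm(H)}.

a) Let $Q\in\Sp$ be arbitrary, for instance $Q=0$. For almost every $v$ and every local minimizer $\bar x$ of $f_{Q,v}$ there is $C>0$ such that
\begin{equation}\label{local}
\|x-\bar x\|\le C\rho_\omega(\|w\|),\qquad f_{Q,v}(x)-f_{Q,v}(\bar x)\le C\rho_\omega(\|w\|)^2
\end{equation}
for all $(x,w)$ near $(\bar x,0)$ with $w\in A_{Q,v}(x)$.

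b) For almost every $Q\in\Sp$ the following holds for almost every $v$. The set $S_{Q,v}$ has finitely many points in each ball, and $A_{Q,v}^{-1}$ is compactly $R$-continuous at zero with a modulus of order $\rho_\omega$.
\end{theorem}

\begin{proof}
We use the substitution (\ref{norm}). Any $\gamma>0$ will do, a freedom that we need in Section 4.

a) After the substitution, the pair is normalized and $Q=0$. For a closed ball $B$ with rational center and radius, let
\[
\Gamma_B=\{(x,v)\in\gph A:\ x\in B\text{ and }x\text{ minimizes }f_v\text{ over }B\}.
\]
This set is closed because $f$ is lower semicontinuous. Adding the minimality inequalities of two of its points shows that it is monotone. Thus $(x,v)$ is a Lipschitz function of $x+v$ on $\Gamma_B$, and $\Gamma_B$ is rectifiable. Every local minimizer $\bar x$ of $f_v$ satisfies $(\bar x,v)\in\Gamma_B$ for some $B$. By Proposition~\ref{reg}, for almost every $v$ all local minimizers are regular.

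Let $v+w\in A(x)$, with $(x,w)$ near $(\bar x,0)$, and take $p$ with $X(p)=x$ and $V(p)=v+w$. By (\ref{eucl}), $v\in\Sigma(p,s)$ for every positive $s\ge\|w\|$. So (\ref{regular}) gives the first inequality in (\ref{local}), and in particular $x=\bar x$ if $w=0$. If $w\ne0$, let $s=\|w\|$, take $q$ from (\ref{witness}), and write $(x',v')=(X(q),V(q))\in\Gamma_B$. From $f_{v'}(x')\le f_{v'}(\bar x)$ we get
\[
f_v(x')-f_v(\bar x)\le\langle v'-v,x'-\bar x\rangle\le C^2\rho(s)^2 .
\]
By (\ref{DH}) and Lemma~\ref{cell} i),
\[
f_v(x)-f_v(x')=2H_p(x')-D_p(x')-\langle w,x'-x\rangle\le D_p(x')+s\|x'-x\|\le6s^2.
\]
Adding the two estimates proves the second inequality.

b) The substitution with $Q=0$ and $\gamma=1$ does not change $\partial g-\nabla h$. By Lemma~\ref{cover} iii) and Proposition~\ref{gmt}, the graph of this operator is the union of a rectifiable set and of countably many purely unrectifiable Borel sets of finite $\mathcal H^n$ measure. By Remark~\ref{chart}, for almost every $Q$ the map $(x,w)\mapsto w+Qx$ sends the latter sets to null sets.

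Fix such a $Q$ and apply (\ref{norm}). The new graph is the image of the old one under $(x,w)\mapsto(x,\gamma(w+Qx))$. For almost every $v$, all its points $(\bar x,v)$ therefore lie in one fixed rectifiable set. By Proposition~\ref{reg}, for almost every $v$ all points of $S_v$ are regular. As in a), they are isolated. Since $S_v$ is closed, it has finitely many points in each ball.

We claim that for each $R>0$ there are $C,r>0$ with
\begin{equation}\label{global}
0<s\le r,\quad v\in\Sigma(p,s),\quad\|X(p)\|\le R\quad\Longrightarrow\quad d(X(p),S_v)\le C\rho(s).
\end{equation}
Otherwise there are $s_m\to0$ and $p_m$ with $v\in\Sigma(p_m,s_m)$, $\|X(p_m)\|\le R$ and $d(X(p_m),S_v)>m\rho(s_m)$. Then $V(p_m)\to v$, so a subsequence of $X(p_m)$ converges to a point of $S_v$. This contradicts the regularity of that point. Applying (\ref{global}) with $X(p)=x$ and $V(p)=v+w$, as in a), completes the proof.
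\end{proof}

\begin{remark}
Suppose that $\dom g$ is bounded, or that $Q$ is positive definite and $\|\nabla h(x)\|=o(\|x\|)$ at infinity. Then $A_{Q,v}^{-1}(\ball)$ is bounded, and b) gives $R$-continuity in the original sense of \cite{Le}.
\end{remark}

To prove optimality we construct a family of examples in the plane, with coordinates $x=(\xi,\zeta)$. They contain very thin horizontal strips in which the first partial derivative overshoots. The strips are too thin to create critical points near the minimizer, but they lie densely enough to create almost critical ones.

Put $\eta_j=2^{-j-1}$ and $m_0=\ell_0=\sigma_1=1$. Start from the interval $[0,1]$. At step $j\ge1$, divide every interval of generation $j-1$ into $\nu_j\ge2$ closed intervals of a common length $m_j$, separated by $\nu_j-1$ open gaps of length $\eta_jm_j$. Choose also a number $\sigma_{j+1}>0$ and a nonempty compact set $Z_j\subset\R$, and put
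\[
\ell_j:=m_j\sqrt{\sigma_{j+1}},\qquad d_j:=\eta_j\sigma_jm_j .
\]
For now we require only that
\begin{equation}\label{choice}
m_j\le\ell_{j-1},\qquad\sigma_{j+1}\le\sigma_j/2,\qquad\vol\big(Z_j+[-10\ell_j,10\ell_j]\big)\le\eta_j .
\end{equation}
The resulting Cantor set $\mathcal C$ has measure at least $\prod_j(1+\eta_j)^{-1}>0$.

Let $\sigma(t)$ be $1$ outside $[0,1]$, $\sigma_j$ on the gaps of generation $j$, and $0$ on $\mathcal C$. Then $\Xi(t)=\int_0^t\sigma$ is a $1$-Lipschitz increasing homeomorphism of $\R$. Let $\kappa$ be a primitive of $\Xi^{-1}$. The function $\psi(x)=\kappa(\xi)+\zeta^2/2$ is $C^1$ and $1$-strongly convex. If $J=[a,a+m_j]$ is an interval of generation $j$, then $\Xi$ is $\sigma_{j+1}$-Lipschitz on $J$. So $\Xi(J)$ has length at most $\sigma_{j+1}m_j$, and $\kappa''\ge1/\sigma_{j+1}$ on $\Xi(J)$ in the sense of measures.

Define $b_j\in C^1(\R)$ by $b_j=0$ outside these intervals $\Xi(J)$ and
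\[
b_j'(\xi)=-4m_j\sin\big(2\pi(\kappa'(\xi)-a)/m_j\big)\qquad\text{on }\Xi(J).
\]
This is consistent: $\sigma$ is symmetric about the midpoint of $J$, so $b_j'$ has integral zero over $\Xi(J)$. We have
\begin{equation}\label{bj}
|b_j|\le4\ell_j^2,\qquad|b_j'|\le4m_j,\qquad|b_j''|\le8\pi\kappa''.
\end{equation}
Let $Z_j'=\{z\in Z_j:\ d(z,Z_i)\ge5\ell_i\text{ for all }i<j\}$. By mollification, choose a smooth $\chi_j:\R\to[0,1]$ equal to $1$ on $Z_j'+[-\ell_j,\ell_j]$ and supported in $Z_j'+[-2\ell_j,2\ell_j]$, with $|\chi_j'|\le c/\ell_j$ and $|\chi_j''|\le c/\ell_j^2$ for an absolute constant $c$. The supports of the $\chi_j$ are pairwise disjoint. With $M=8\pi+8c$, set
\begin{equation}\label{example}
\beta(x)=\sum_{j\ge1}b_j(\xi)\chi_j(\zeta),\qquad g=(M+1)\psi+\beta,\qquad h=M\psi .
\end{equation}

\begin{lemma}\label{family}
The functions $g,h$ in (\ref{example}) are convex and $C^1$, and $\nabla h$ is uniformly continuous. For every $Q\in\Sp$ there is a set of $v$ of positive measure for which $F=f_{Q,v}$ has a minimizer $\bar x=(\bar\xi,\bar\zeta)$, with $0<\bar\zeta<1$, satisfying the following.

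i) $F(x)-F(\bar x)\ge\frac14\|x-\bar x\|^2$ for all $x$, and $\bar x$ is isolated in $S_{Q,v}$.

ii) There are numbers $\zeta_j^*\to\bar\zeta$ and intervals $I_j=[\xi_j^-,\xi_j^+]$ of length $o(\ell_j)$, with $d_j\le|\xi-\bar\xi|\le2m_j$ on $I_j$, which have this property for large $j$. If $z\in Z_j$, $|z-\zeta_j^*|\le m_j/j$ and $|\zeta-z|\le\ell_j$, then
\begin{gather}
\partial_1F(\xi_j^-,\zeta)<0<\partial_1F(\xi_j^+,\zeta),\label{sign}\\
\partial_2F(\xi,\zeta)=(1+Q_{22})(\zeta-\zeta_j^*)+Q_{12}(\xi-\xi_j^-)\qquad(\xi\in I_j).\label{second}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{bj}), the series for $\beta$ converges in $C^1$. The derivative $\kappa'$ is continuous, and affine on each side of a compact interval, so $\nabla h$ is uniformly continuous. The term $b_j\chi_j$ is supported in the compact set $K_j=\bigcup_J\Xi(J)\times\supp\chi_j$, where $J$ runs over generation $j$. There its derivatives $\partial_{11},\partial_{12},\partial_{22}$ are bounded by $8\pi\kappa''$, $4c\,\sigma_{j+1}^{-1/2}$ and $4c$. For $e\in\R^2$ we have $2|e_1e_2|\sigma_{j+1}^{-1/2}\le e_1^2\kappa''+e_2^2$ on $K_j$. Hence $|\partial_{ee}(b_j\chi_j)|\le M\,\partial_{ee}\psi$ as measures. The $K_j$ are disjoint, so $M\psi+\beta$ is convex, and so is $g$.

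The set $\mathcal Z=\{\zeta\in(0,1):\ d(\zeta,Z_j)>10\ell_j\text{ for all }j\}$ has measure at least $1/2$. For $(\bar t,\bar\zeta)\in\mathcal C\times\mathcal Z$ put
\[
\bar x=(\Xi(\bar t),\bar\zeta),\qquad v=\nabla\psi(\bar x)+Q\bar x=(\bar t,\bar\zeta)+Q\bar x .
\]
By strong convexity $\bar x$ is a Lipschitz function of $v$. Thus $(\bar t,\bar\zeta)\mapsto v$ is bi-Lipschitz, and these $v$ form a set of positive measure.

i) The point $\bar x$ minimizes the $1$-strongly convex function $F-\beta$. If $\chi_j(\zeta)\ne0$, then $|\zeta-\bar\zeta|\ge8\ell_j$. So $|\beta(x)|\le|\zeta-\bar\zeta|^2/16$ everywhere, which gives the growth estimate.

By (\ref{choice}), $\supp\chi_j$ meets at most $\eta_j/\ell_j$ intervals of a grid of mesh $\ell_j$. There are at most $1/m_j$ intervals of generation $j$. This splits $K_j$ into at most $\eta_j/(m_j\ell_j)$ pieces, each of diameter $O(\ell_j)$. On a piece, the first component of $\nabla f_{Q,0}$ varies by $O(m_j)$ and the second by $O(\ell_j)$. Therefore $\vol\nabla f_{Q,0}(K_j)=O(\eta_j)$. By the Borel--Cantelli lemma, after we discard a null set of $v$, the set $S_{Q,v}$ meets only finitely many $K_j$. None of these compact sets contains $\bar x$. Outside $\bigcup_jK_j$ we have $\nabla\beta=0$, so $\bar x$ is the only critical point there. Hence $\bar x$ is isolated.

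ii) Consider the interval of generation $j$ containing $\bar t$. Let $[a,a+m_j]$ be a neighboring interval with the same parent, and put
\[
I_j=\Xi\big([a+\tfrac14m_j,\,a+\tfrac34m_j]\big),\qquad \zeta_j^*=\bar\zeta-\frac{Q_{12}}{1+Q_{22}}(\xi_j^--\bar\xi).
\]
The length of $I_j$ is at most $\sigma_{j+1}m_j=o(\ell_j)$. On $I_j$ we have $|\kappa'(\xi)-\bar t|\le2m_j$. We also have $d_j\le|\xi-\bar\xi|\le2\sigma_jm_j$, because a gap of generation $j$ separates the two intervals and $\sigma\le\sigma_j$ on their parent. In particular $\zeta_j^*-\bar\zeta=o(m_j)$.

Let $z,\zeta$ be as in the statement. For large $j$ we have $|z-\bar\zeta|\le m_j\le\ell_i$ for all $i<j$. So $z\in Z_j'$, and therefore $\chi_j(\zeta)=1$ and $\chi_j'(\zeta)=0$. This gives (\ref{second}) and
\[
\partial_1F(x)=\kappa'(\xi)-\bar t+b_j'(\xi)+(Q(x-\bar x))_1 .
\]
For $\xi\in I_j$ the last term is $o(m_j)$, and $b_j'(\xi_j^\pm)=\pm4m_j$. This proves (\ref{sign}).
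\end{proof}

\begin{theorem}\label{lower}
Let $\omega$ be given, and let $\rho_0\ge0$ be nondecreasing with $\rho_0(s)=o(\rho_\omega(s))$ as $s\to0$. There are convex $C^1$ functions $g,h$ on $\R^2$ which satisfy {\rm(H)} and have the following property. For every $Q\in\Sp$ and all $v$ in a set of positive measure, $f_{Q,v}$ has a global minimizer $\bar x$ with quadratic growth, isolated in $S_{Q,v}$, and there are points $x^j\to\bar x$ with
\[
d(x^j,S_{Q,v})=\|x^j-\bar x\|>j\,\rho_0\big(\|\nabla f_{Q,v}(x^j)\|\big)\qquad\text{for all large }j .
\]
Thus $\rho_\omega$ cannot be replaced by $\rho_0$ in either part of Theorem~\ref{upper}.
\end{theorem}

\begin{proof}
If $\omega(t)/t$ is bounded, then $\rho_0(s)=o(s)$, and $g=\frac12\|\cdot\|^2$, $h=0$ will do. Otherwise $\omega(t)/t\to\infty$ as $t\to0$, by concavity. At step $j$ of the construction, define $t_j$ by $\omega(t_j)=m_j$ and take
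\[
\sigma_{j+1}=\frac{t_j}{\eta_{j+1}m_j},\qquad s_j=\frac{40\ell_j}{\eta_j},\qquad Z_j=s_j\mathbb Z\cap[0,1].
\]
Then $s_j=c_j\sqrt{t_j\omega(t_j)}$, where $c_j=40\eta_j^{-1}\eta_{j+1}^{-1/2}$. By (\ref{prop}), $\rho_\omega(js_j)\le2jc_jm_j$. Let $\nu_j\to\infty$ with the earlier steps fixed. Then $m_j$, $\sigma_{j+1}$, $s_j/m_j$ and $\rho_0(js_j)/m_j$ tend to zero, while $d_j/m_j=\eta_j\sigma_j$ does not change. Also $Z_j$ has at most $2/s_j$ points once $s_j\le1$. So we can fix $\nu_j$ such that (\ref{choice}) holds and
\begin{equation}\label{small}
s_j\le m_j/j,\qquad j\rho_0(js_j)<d_j .
\end{equation}

We check (H). Consider an interval of length $\tau$, and let $\Delta$ be the length of its image under $\Xi$. The intervals of generation $j$ are at least $\eta_jm_j$ apart, and $\sigma\ge\sigma_j$ outside them. So $\Xi$ increases by at least $\eta_j\sigma_jm_j$ on every interval of length $2m_j$, and
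\[
\Delta\ge\eta_j\sigma_j\tau/4\qquad\text{if }\tau\ge2m_j .
\]
If $\tau\ge2m_1$, this gives $\tau\le16\Delta\le16\omega(\Delta)$. If $2m_{j+1}\le\tau<2m_j$ with $j\ge1$, it gives $\Delta\ge t_j\tau/(4m_j)$, and concavity yields $\omega(\Delta)\ge\tau/4$. Hence $|\kappa'(\xi)-\kappa'(\xi')|\le16\omega(|\xi-\xi'|)$, and (H) holds.

Take $Q$, $v$ and $\bar x$ as in Lemma~\ref{family}. For large $j$ there is $z\in Z_j$ with $|z-\zeta_j^*|\le s_j$. By (\ref{sign}) there is $\xi\in I_j$ with $\partial_1F(\xi,z)=0$. Put $x^j=(\xi,z)$. By (\ref{second}), $\|\nabla F(x^j)\|=O(s_j)$, which is at most $js_j$ for large $j$. Since $x^j\to\bar x$ and $\|x^j-\bar x\|\ge d_j$, the conclusion follows from (\ref{small}).
\end{proof}

\section{Application}

\subsection{The {\L}ojasiewicz exponent}

We say that $f_{0,v}$ has \emph{exponent} $\theta>0$ at a local minimizer $\bar x$ if, for some $C>0$,
\[
\big(f_{0,v}(x)-f_{0,v}(\bar x)\big)^\theta\le C\|w\|
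\]
for all $(x,w)$ near $(\bar x,0)$ with $w\in A_{0,v}(x)$. The {\L}ojasiewicz inequality, as used in \cite{AB,LHP}, asks for an exponent $\theta<1$.

\begin{corollary}
In the $\alpha$-H\"older case, for almost every $v$ the function $f_{0,v}$ has exponent
\[
\theta_\alpha=\frac{1+\alpha}{4\alpha}
\]
at each local minimizer. For every $\alpha$ there is an example in $\R^2$ in which all smaller exponents fail, for a set of $v$ of positive measure. Consequently the {\L}ojasiewicz inequality at local minimizers is generic in this class if and only if $\alpha>1/3$.
\end{corollary}

\begin{proof}
Near zero, $\rho_\omega(s)^2$ has order $s^{1/\theta_\alpha}$. So the first claim is the second inequality in (\ref{local}). Now apply Theorem~\ref{lower} with $\rho_0(s)=s^{2\alpha/(1+\alpha)}/\ln(e+1/s)$. An exponent $\theta<\theta_\alpha$, together with quadratic growth, would give $\|x^j-\bar x\|=O(\|\nabla f_{0,v}(x^j)\|^{1/(2\theta)})$. This is impossible because $s^{1/(2\theta)}=O(\rho_0(s))$.
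\end{proof}

\subsection{The forward-backward algorithm}

For $\gamma>0$, the algorithm studied in \cite{Le}, applied to $f_{Q,v}$, is
\begin{equation}\label{fb}
x_0\in\R^n,\qquad x_{k+1}=\big(Id+\gamma(\partial g+Q)\big)^{-1}\big(x_k+\gamma\nabla h(x_k)+\gamma v\big).
\end{equation}
For $\alpha<1$ the exponent $\theta_\alpha$ exceeds $1/2$, so the usual {\L}ojasiewicz argument can give at best a polynomial rate. The cells give much more. Put $\tau_k=\exp(-k/\ln^2k)$ for $k\ge2$.

\begin{theorem}\label{rate}
Assume {\rm(H)} and fix $\gamma>0$. For almost every $Q\in\Sp$ the following statements hold for almost every $v$.

a) For every $R>0$ there are $C$ and $k_0$ such that all sequences (\ref{fb}) contained in $R\ball$ satisfy
\[
\min_{i\le k}d(x_i,S_{Q,v})\le C\rho_\omega(\tau_k)\qquad(k\ge k_0).
\]

b) Every bounded sequence (\ref{fb}) converges to some $\bar x\in S_{Q,v}$, and
\begin{equation}\label{last}
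\|x_k-\bar x\|=O\big(\omega(\rho_\omega(\tau_k))\big).
\end{equation}
In the $\alpha$-H\"older case this is $O(\exp(-ck/\ln^2k))$ with $c=2\alpha^2/(1+\alpha)$.

Moreover, for every $Q\in\Sp$ and almost every $v$, estimate (\ref{last}) holds for all sequences (\ref{fb}) which converge to a local minimizer $\bar x$.
\end{theorem}

\begin{proof}
After the substitution (\ref{norm}), the pair is normalized and (\ref{fb}) reads $y_k+v\in\partial g(x_{k+1})$, where $y_k=\nabla h(x_k)$. For $k\ge1$ put $p_k=2y_k+v$ and $\delta_k=f_v(x_k)-f_v(x_{k+1})$. Define the nonnegative functions
\[
G^k(x)=g(x)-g(x_{k+1})-\langle y_k+v,x-x_{k+1}\rangle,\qquad H^k(x)=h(x)-h(x_k)-\langle y_k,x-x_k\rangle .
\]
The difference $G^k-H^k$ equals $f_v$ plus a constant, so
\[
\delta_k=G^k(x_k)+H^k(x_{k+1})\ge\|x_{k+1}-x_k\|^2 .
\]
The sum $G^k+H^k$ equals $D_{p_k}+\mu_k$, where $\mu_k\ge0$ is its minimum. Evaluating at $x_k$ gives $D_{p_k}(x_k)+\mu_k\le\delta_k$. Note also that $V(p_k)-v=2(y_k-Y(p_k))$. Using Lemma~\ref{minor} with $H=H^k$ and $c=1$, we obtain for every positive $s\ge\sqrt{\delta_k}$
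\begin{equation}\label{step}
v\in\Sigma(p_k,s),\qquad\|x_k-X(p_k)\|\le s,\qquad|f_v(x)-f_v(x_k)|\le D_{p_k}(x)+2s^2\quad(x\in\dom g).
\end{equation}

We now count the steps with a given decrease. For integers $R'\ge1$ and $j\ge0$, let $N_j(v)$ be the number of $p'\in\mathcal N(R',2^{-j})$ with $v\in\Sigma^*(p',2^{-j})$. By Lemma~\ref{cover} ii), $\int N_j(v)\,dv\le C_{R'}$. So for almost every $v$ and all $R'$, the series $\sum_jN_j(v)/((j+2)\ln^{3/2}(j+2))$ converges. It follows that
\[
\sum_{j\le J}N_j(v)=O(J\ln^{3/2}J).
\]
Let the sequence lie in $R\ball$, and choose $R'$, depending only on $R$ and $v$, with $\|p_k\|\le R'$. Suppose that $s^2/4<\delta_k\le s^2$, where $s=2^{-j}$. The cell $P(p_k,s)$ meets $P(p',s)$ for some $p'\in\mathcal N(R',s)$. By (\ref{step}) and Lemma~\ref{cover} i), this $p'$ is counted by $N_j(v)$. Two applications of Lemma~\ref{cell} ii) give $D_{p_k}(X(p'))\le3s^2$, so $|f_v(x_k)-f_v(X(p'))|\le5s^2$. The values $f_v(x_k)$ at different such indices are more than $s^2/4$ apart. Hence each $p'$ serves at most $41$ of them.

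The number of $k\ge1$ with $\delta_k>1$ is bounded in terms of $R$ and $v$. Indeed, $f_v$ is bounded below on $R\ball$, and $g(x_1)\le g(z)+\langle y_0+v,x_1-z\rangle$ for a fixed $z\in\dom g$. Altogether,
\[
\#\{k\ge1:\ \delta_k>4^{-J}\}=O(J\ln^{3/2}J),
\]
uniformly over the sequences in $R\ball$. For $J=\lceil\log_2(1/\tau_k)\rceil$ the right side is $o(k)$. Thus, for $k\ge k_0$,
\begin{equation}\label{good}
\text{there is an index }i\in[k/2,k)\text{ with }\delta_i\le\tau_k^2 .
\end{equation}

Let $Q$ and $v$ be as in the proof of Theorem~\ref{upper} b). Then a) follows from (\ref{good}), (\ref{step}) and (\ref{global}). Since $\delta_k\to0$, the last two also give $d(x_k,S_v)\to0$. The steps tend to zero and $S_v$ is locally finite, so $(x_k)$ converges to a point of $S_v$, which is regular. By the proof of Theorem~\ref{upper} a), local minimizers are regular for every $Q$ and almost every $v$. It remains to prove (\ref{last}) when the limit $\bar x$ is regular.

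By (\ref{regular}) and (\ref{step}), there is $C\ge1$ such that $\|x_m-\bar x\|\le C\rho(s)$ whenever $m$ is large and $s\ge\sqrt{\delta_m}$ is small and positive. For the index $i$ in (\ref{good}) we get $\|x_i-\bar x\|\le t:=C\rho(\tau_k)$. The values $f_v(x_m)$ decrease, and they are at least $f_v(\bar x)$ by lower semicontinuity. Therefore
\[
\delta_k\le f_v(x_{i+1})-f_v(\bar x)=H^i(\bar x)-G^i(\bar x)-H^i(x_{i+1})\le t\omega(t).
\]
Taking $m=k$ and $s=\sqrt{t\omega(t)}$, and using (\ref{prop}), we obtain $\|x_k-\bar x\|\le2C\omega(t)\le2C^2\omega(\rho(\tau_k))$.
\end{proof}

The dependence on $\omega$ in part a) cannot be removed. Under uniform continuity alone, which is the hypothesis of \cite{Le}, the algorithm can be arbitrarily slow to approach the solution set, and a generic perturbation does not help.

\begin{theorem}\label{slow}
Let $T:(0,1)\to\mathbb N$ be any function. There are convex $C^1$ functions $g,h$ on $\R^2$, with $\nabla h$ uniformly continuous, and numbers $\varepsilon_j\downarrow0$, with the following property. For every $Q\in\Sp$ and all $v$ in a set of positive measure, $f_{Q,v}$ has a global minimizer $\bar x$ with quadratic growth, and for every $\gamma>0$ there are starting points $x_0^j\to\bar x$ whose iterates (\ref{fb}) satisfy
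\[
d(x_k^j,S_{Q,v})\ge\varepsilon_j\qquad\text{for }0\le k\le T(\varepsilon_j)\text{ and all large }j .
\]
\end{theorem}

\begin{proof}
We use the family (\ref{example}) with other sets $Z_j$. At step $j$, fix $\nu_j$ such that $m_j\le\ell_{j-1}$. This determines $\varepsilon_j:=d_j$ and $T_j:=T(\varepsilon_j)$. Let $W\subset\R$ be open and dense with $\vol W\le\eta_j$. For each $(\zeta^*,\lambda)\in[0,1]\times[1/j,1]$, the set of $u$ such that $\zeta^*+\lambda^ku\in W$ for $0\le k\le T_j$ is open and dense. So it contains some $u$ with $|u|\le m_j/j$. The same $u$ works on a compact neighborhood of $(\zeta^*,\lambda)$, and finitely many such neighborhoods cover the rectangle. Hence there is a compact set $Z_j\subset W$ such that every $(\zeta^*,\lambda)$ in the rectangle admits $u$ with
\begin{equation}\label{orbit}
|u|\le m_j/j,\qquad\zeta^*+\lambda^ku\in Z_j\quad(0\le k\le T_j).
\end{equation}
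Choose $\sigma_{j+1}\le\sigma_j/2$ so small that $Z_j+[-10\ell_j,10\ell_j]\subset W$. Then (\ref{choice}) holds.

Take $Q$, $v$ and $\bar x$ as in Lemma~\ref{family}, and put
\[
\lambda=\frac{M+1/\gamma}{M+1/\gamma+1+Q_{22}}\in(0,1).
\]
For large $j$, choose $u$ from (\ref{orbit}) for $(\zeta_j^*,\lambda)$, and write $z_k=\zeta_j^*+\lambda^ku$. We claim that for $k<T_j$ one iteration maps the box $I_j\times[z_k-\ell_j,z_k+\ell_j]$ into the box with index $k+1$.

Let $x=(\xi,\zeta)$ be in the first box. The next iterate is the unique solution $x'=(\xi',\zeta')$ of
\begin{equation}\label{next}
\nabla F(x')+M\big(\nabla\psi(x')-\nabla\psi(x)\big)+(x'-x)/\gamma=0 .
\end{equation}
For $\xi'\in I_j$ define
\[
\zeta'(\xi')=\zeta_j^*+\lambda(\zeta-\zeta_j^*)-(1-\lambda)\frac{Q_{12}}{1+Q_{22}}(\xi'-\xi_j^-).
\]
Since $I_j$ has length $o(\ell_j)$, for large $j$ we have $|\zeta'(\xi')-z_{k+1}|\le\lambda\ell_j+(1-\lambda)\ell_j=\ell_j$. So (\ref{second}) applies, and the second component of (\ref{next}) vanishes at $(\xi',\zeta'(\xi'))$. By (\ref{sign}) and the monotonicity of $\kappa'$, the first component is negative at $\xi'=\xi_j^-$ and positive at $\xi'=\xi_j^+$. It therefore vanishes at some $\xi'\in I_j$, which proves the claim.

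Start from $x_0^j=(\xi_j^-,z_0)$. For $k\le T_j$ the iterates satisfy $d_j\le\|x_k^j-\bar x\|$, and these distances tend to zero uniformly in $k\le T_j$ as $j\to\infty$. Since $\bar x$ is isolated in $S_{Q,v}$, they equal $d(x_k^j,S_{Q,v})$ for large $j$.
\end{proof}

\section{Conclusion}

For finite-dimensional DC programs, the optimal generic modulus of $R$-continuity is determined by the smoothness of $h$ alone, through formula (\ref{rho}). It gives the exact generic {\L}ojasiewicz exponent at local minimizers and explicit rates for the forward-backward iterates, including H\"older classes in which the {\L}ojasiewicz inequality is not generic. Two points remain open. At critical points other than local minimizers we use a generic matrix $Q$, and we do not know whether a linear perturbation suffices there; it would if the graph of $\partial g-\nabla h$ were always rectifiable. We also do not know whether the logarithmic factor in Theorem~\ref{rate} can be removed when $\alpha<1$.

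\end{document}
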